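# Does Preprocessing Help Training Neural Networks Beyond the Lazy Regime?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network of width $m$ normally costs $m$ inner products per training sample. Song, Yang and Zhang showed that preprocessing lowers this cost when few neurons fire and the weights stay near their initialization. We study what preprocessing can achieve without these conditions.

* In fixed dimension $d$, stochastic gradient descent can be run exactly in $\widetilde O(m^{1-1/d})$ amortized time per sample. The initial weights, loss, labels and step sizes are arbitrary, and the ReLU need not be shifted. We assume only that the inputs do not concentrate near hyperplanes.
* Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal. Without the assumption on the inputs, no polynomial saving is possible, even in the plane.
* In polylogarithmic dimension, $T$ iterations of gradient descent on $n$ samples require $(mnT)^{1-o(1)}$ time under SETH. This holds from Gaussian initialization, with very sparse activation, and even for approximating a single prediction.

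The algorithm uses a new data structure that translates all points in a half-space at once. The lower bounds show that the data can make each neuron run a program of our choice.

## 1 Introduction

An iteration of gradient descent (GD) on a two-layer network with $m$ neurons and $n$ samples in $\mathbb R^d$ takes $\Theta(mnd)$ operations. Song, Yang and Zhang [SYZ21] asked whether a data structure can produce the same iterates faster. They shift the ReLU so that only $m^{4/5}$ neurons fire at initialization, prove that this sparsity persists, and find the firing neurons by half-space reporting.

Their proof that sparsity persists uses the fact that the weights hardly move. This is the *lazy* regime [COB19], in which the network behaves like a kernel method. A network that learns features moves its weights far [MMN18], and with the standard ReLU about half of its neurons may change in one step. This leaves the following question.

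> *When can the iterates of gradient descent be computed in time sublinear in the width, if nothing is assumed about the trajectory?*

The answer depends on the dimension and on the geometry of the inputs. Our contributions are these.

* **An algorithm for every trajectory** (Theorem 6.1). In fixed dimension, on well-spread inputs, a sample costs $\widetilde O(m^{1-1/d})$ for every batch size. On a random dataset of $n$ points it costs $\widetilde O(m^{1-1/d}+m/n)$. Thus for $m\ge n^d$, a whole epoch of stochastic gradient descent (SGD) costs about as much as reading the weights once. With small steps, both layers can be trained (Theorem 6.2).
* **A matching lower bound** (Theorem 6.3). Under SETH, the cost $m/n$ is optimal, even after any polynomial amount of preprocessing. Taking $n\approx m^{1/d}$ shows that the exponent $1-1/d$ is optimal.
* **A barrier in high dimension** (Theorem 6.4). Under SETH, the direct implementation of GD is optimal in $m$, $n$ and $T$ simultaneously, up to subpolynomial factors.

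**Acceleration via sparsity.** Later work removed the exponential preprocessing of [SYZ21] in [ALS+23], and treated second-order methods [DHS+22], SGD [QSY23], and the last layer of a deep network [SZZ24]. The sublinear bounds in these papers use a shift of order $\sqrt{\log m}$ and a lazy trajectory. We know of no earlier sublinear bound for single-sample SGD along arbitrary trajectories.

**Range searching and mergeable dictionaries.** Half-space sums over *static* points take $\widetilde O(m^{1-1/d})$ time [Mat92]. Rebuilding that structure in each iteration is affordable only for batches of size $m^{1/d}$ or more. On the line, sets can be split, shifted and merged in polylogarithmic amortized time [FT98, BEG19]. Our structure is a $d$-dimensional counterpart. It borrows the hierarchy of scales from net-trees [HM06], the charging of work to deleted nodes from trie merging [Kar16], and a packing argument of the kind used for geometric separators [MTTV97].

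**Hardness of gradient descent.** Backurs, Indyk and Schmidt [BIS17] proved SETH-hardness of one gradient at worst-case weights. Alman et al. [ALS+23] proved hardness of detecting firing neurons under worst-case weight updates. Neither result excludes amortization along an actual training run. Chatziafratis, Roughgarden and Wang [CRW19] encoded polynomial-space computations in online gradient descent, and Abbe and Sandon [AS20] emulated algorithms with specially designed networks. We take from them the idea of storing a computation in the weights. Our construction runs $\Omega(m)$ computations in parallel from a random initialization, which is what gives a tight exponent.

## 2 Challenges and Techniques

**Challenge 1: One step changes most of the network.** An SGD step moves every firing neuron, so we cannot afford even to list the changes.

**Solution 1.** Firing neurons with the same output sign move by the same vector. A cluster on one side of the activation hyperplane can therefore be moved with a single offset. Only clusters close to the hyperplane need attention.

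**Challenge 2: Translations destroy a spatial partition.** A step can slide one half of the neurons over the other. After $t$ steps there may be $2^t$ overlapping layers, and a hyperplane may cross all of them.

**Solution 2.** We let clusters overlap. Whenever a cluster is inspected we delete it and regroup the pieces by their current positions. An expensive operation deletes many clusters, while the number it creates depends only on the geometry of the weights. A packing argument bounds that number for *every* configuration of weights.

**Challenge 3: A lower bound must control a whole run.** In GD from a random start, the reduction chooses the dataset once and has no further influence. The neurons also perturb one another through the residuals.

**Solution 3.** A data point acts as a rule: a neuron in a certain half-space moves by a certain vector. Such rules can move tokens between coordinates and so execute a program. Additional data points correct the perturbations. The Gaussian initialization supplies each neuron with its own random input.

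## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The notation $O_d$ hides factors depending only on $d$. The notation $\widetilde O$ also hides logarithmic factors and the word length.

### 3.1 Problem Formulation

Let $\sigma_b(z)=\max\{z-b,0\}$ and
$$f(W,x)=\alpha\sum_{r=1}^m a_r\,\sigma_b(\langle w_r,x\rangle).$$
Neuron $r$ *fires* on $x$ if $\langle w_r,x\rangle>b$. As in [SYZ21], the output weights $a_r\in\{\pm1\}$ are fixed, unless we say otherwise. That paper takes $\alpha=m^{-1/2}$, while the mean-field scaling is $\alpha=1/m$.

**Definition 3.1** (Exact training). An algorithm is given $W(0)$, $a$ and $b$. In each iteration it receives a batch $x_1,\dots,x_q$ and returns the values $f(W,x_i)/\alpha$. It then receives scalars $c_1,\dots,c_q$, and the weights, which may be stored implicitly, become
$$w_r\leftarrow w_r+a_rg_r,\qquad g_r=\sum_{i=1}^q c_ix_i\,\mathbf 1[\langle w_r,x_i\rangle>b]. \tag{1}$$

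GD and SGD with loss $\ell$ and step size $\eta$ are the case $c_i=-\eta\alpha\,\partial_1\ell(f(W,x_i),y_i)$. We allow the $c_i$ to depend in any way on the past and on the current batch.

A run is *$B$-bit* if $B\ge\log_2(mq)$ and, throughout the run, $b$, the $c_i$ and all entries of the $x_i$ and $w_r$ are integers of absolute value at most $2^B$. Arithmetic on $O(B)$ bits has unit cost. After a change of units, this is fixed-point training in which the inputs, initial weights and scalars $c_i$ are rounded.

### 3.2 Spread Inputs

**Definition 3.2** (Spread). Let $\phi\ge1$ and $\gamma\ge0$. The inputs are *$(\phi,\gamma)$-spread* if, in every iteration and for all $w\ne0$ and $\epsilon>0$,
$$\mathbb E\Big[\#\{i:\ |\langle w,x_i\rangle-b|\le\epsilon\|w\|\|x_i\|\}\ \Big|\ \text{past}\Big]\le q(\phi\epsilon+\gamma).$$

**Fact 3.3.** Let $\mathcal D$ be a distribution on the unit ball that gives mass at most $\phi\epsilon+\gamma$ to every slab of width $2\epsilon$, for all $\epsilon>0$. Then the following hold for every $b$.

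1. Fresh samples from $\mathcal D$ are $(\phi,\gamma)$-spread.
2. Draw a dataset of $n\ge2$ points from $\mathcal D$. With probability at least $1-1/n$, both uniform sampling from it and the full batch are $(2\phi,\,2\gamma+O(d\log n/n))$-spread.

*Proof.* The event in Definition 3.2 places $x_i$ in a slab of width $2\epsilon$, which gives Part 1. Slabs have VC dimension $O(d)$. By the relative VC inequality [BBL05, Theorem 5.1], with probability at least $1-1/n$ every slab has empirical mass at most twice its true mass plus $O(d\log n/n)$. ∎

For example, bounded densities have $\phi=O_d(1)$ and $\gamma=0$. Rounding coordinates toward zero with mesh $\delta$ adds at most $\phi\sqrt d\,\delta$ to $\gamma$.

### 3.3 Hardness Assumption

We use SETH [IP01] for randomized algorithms: for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$. By [CIKP08], SETH implies the same statement for formulas promised to have at most one satisfying assignment. For fixed $k$, a formula has $\mathrm{poly}(N)$ distinct clauses.

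## 4 Training Neural Networks with a Self-Repairing Tree

We keep one tree for the neurons with $a_r=1$ and one for those with $a_r=-1$. We describe a single tree in a $B$-bit run.

### 4.1 The Data Structure

Let
$$s_k=4^k/2,\qquad L=B+2,\qquad \Delta=2\cdot9^d.$$
A *$k$-cell* is a half-open cube of the grid with side $s_k/2$ and a vertex at the origin.

The root has level $L$, and the children of a level-$k$ node have level $k-1$. Each leaf has level $0$ and holds a nonempty linked list of neurons. We maintain two invariants.

* **(I1)** The weights below a level-$k$ node have $\ell_\infty$-diameter at most $s_k$. In particular, all neurons in a leaf have the same weight.
* **(I2)** Every internal node has between $1$ and $\Delta$ children.

Different nodes may overlap in space.

Each neuron also has a *pending vector*, initially zero, which accumulates its update during a batch. A node $u$ has a representative neuron below it, whose weight we call $p_u$. The node stores:

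* the weight and pending vector of its representative, as differences from those of its parent's representative;
* the number of neurons below it, and the sum of $w_r-p_u$ over them;
* a bit saying whether it is *mixed*, meaning that its neurons do not all have the same pending vector.

A node without a parent is *detached* and stores absolute values. Adding one vector to all weights, or to all pending vectors, below a detached node takes $O_d(1)$ time. The record of a new node is computed from its children in time linear in their number.

We use three subroutines.

* **Open**$(u)$ deletes $u$ and detaches its children.
* **Group** takes detached nodes of level $k-1$, sorts them by the $k$-cell containing their representative, and gives each nonempty class a new parent. The parent satisfies (I1), because $s_k/2+2s_{k-1}=s_k$.
* **Repair**$(u)$ applies to a node that satisfies (I1) and whose proper descendants satisfy both invariants. If $u$ has at most $\Delta$ children, it does nothing. Otherwise, at level $1$ it merges leaves of equal weight. At level $k\ge2$ it opens all children of $u$, groups the grandchildren into new children of $u$, and repairs each new child.

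**Algorithm 1.** Restructure(test, action)

1. Open the root. While some detached node of level at least $1$ passes the test, open it. The remaining detached nodes form the *frontier*.
2. Apply the action to every frontier node.
3. For $k=1,\dots,L-1$, group all detached nodes of level $k-1$ and repair each new node.
4. Create a root above the remaining detached nodes and repair it.

The tree is initialized by running Lines 3 and 4 on single-neuron leaves. It supports two operations, both instances of Algorithm 1.

* **Query**$(x,v)$. A level-$k$ node passes the test if $|\langle p_u,x\rangle-b|\le s_k\|x\|_1$. For each frontier node whose representative fires on $x$, the action adds $v$ to the pending vectors. The operation returns the total count and total weight of the neurons in those nodes.
* **Commit**. A node passes the test if it is mixed. The action translates the node by its common pending vector and resets that vector to zero.

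**Algorithm 2.** One iteration, on the tree of sign $a$

1. For each $i$, call Query$(x_i,0)$. This tree contributes $a(\langle\text{total weight},x_i\rangle-b\cdot\text{count})$ to $f(W,x_i)/\alpha$.
2. Receive $c_1,\dots,c_q$. For each $i$, call Query$(x_i,\,a\,c_ix_i)$.
3. Call Commit.

### 4.2 Correctness and Running Time

**Lemma 4.1** (Correctness and amortization). Algorithm 2 implements (1). Initialization and any $S$ subsequent operations take time
$$O_d\big((mL+SL+C)\log m\big),$$
where $C$ counts the nodes that these operations create in Line 3 of Algorithm 1, outside calls to Repair.

*Proof.* Consider Repair at a level-$k$ node with $p>\Delta$ children. Its weights lie in a cube of side $s_k$. If $k=1$, this cube contains at most $3^d$ integer points. If $k\ge2$, it meets at most $9^d$ of the $(k-1)$-cells, whose side is $s_k/8$. So at most $9^d$ children remain, and by induction on $k$ Repair restores (I2).

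Apart from its recursive calls, this call takes $O_d(p\log m)$ time, since there are at most $p\Delta$ grandchildren. It lowers the number of nodes by at least $p-9^d\ge p/2$.

Translations preserve (I1), and the root satisfies (I1) because $s_L\ge2^{B+1}$. In Query, a frontier node is a leaf or fails the test. By (I1), its neurons then fire exactly when its representative does. The pending vector of a neuron is thus a function of its weight, so leaves are never mixed. Commit therefore adds exactly $a_rg_r$ to each $w_r$.

Now count nodes. Outside Repair, at most $m(L+1)+S+C$ nodes are ever created. This bounds the number of nodes opened in Line 1 plus the sum of $p/2$ over all nontrivial calls to Repair. Each node opened in Line 1 exposes at most $\Delta$ children. All remaining work in an operation is $O(L)$, plus $O_d(\log m)$ per frontier node or created node. ∎

It remains to bound $C$. Fix an iteration and a level $1\le k<L$, and put $h=s_k/2$. List the $k$-cells that are occupied at the start of the iteration, with centers $z_1,z_2,\dots$ in nondecreasing order of norm. Let cell $j$ contain $m_j$ neurons. Call $x_i$ *near* cell $j$ if
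$$|\langle z_j,x_i\rangle-b|\le5h\|x_i\|_1,$$
and let $q_j$ be the number of inputs in the batch that are near cell $j$.

**Lemma 4.2** (Created nodes). The iteration contributes $O_d\big(\sum_j q_j\,m_j^{1-1/d}\big)$ level-$k$ nodes to $C$.

*Proof.* A neuron that takes part in the grouping at level $k$ comes from a frontier node of level at most $k-1$. The former parent of that node had level at most $k<L$, so it passed the test.

In Query$(x_i,\cdot)$, this gives $|\langle w_r,x_i\rangle-b|\le2s_k\|x_i\|_1=4h\|x_i\|_1$. Hence $x_i$ is near the cell of $w_r$. Group creates at most one node per cell, so the $2q$ queries create at most $2\sum_jq_j$ nodes.

In Commit, the former parent was mixed. For some $i$ it therefore contained both a neuron that fires on $x_i$ and one that does not. By (I1), $|\langle w_r,x_i\rangle-b|\le s_k\|x_i\|_1$. So only neurons from cells with $q_j\ge1$ take part.

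An input that is not near cell $j$ fires on all of that cell or on none of it. The other $q_j$ inputs produce at most $(q_j+1)^d\le(2q_j)^d$ firing patterns in $\mathbb R^d$. The neurons of the cell thus fall into at most
$$\min\{m_j,(2q_j)^d\}\le2q_j\,m_j^{1-1/d}$$
classes. Each class is translated by a single vector, after which it meets at most $2^d$ cells. ∎

**Lemma 4.3** (Packing). For $(\phi,\gamma)$-spread inputs and any current weights,
$$\mathbb E\Big[\sum_jq_j\,m_j^{1-1/d}\ \Big|\ \text{past}\Big]\le q\Big(20\sqrt d\,\phi\,m^{1-1/d}(1+\ln m)^{1/d}+\gamma m\Big).$$

*Proof.* Let $\rho=\|z_j\|$, so that $\rho\ge h/2$. The first $j$ centers lie in $[-\rho,\rho]^d$, which contains at most $(2\rho/h+1)^d\le(4\rho/h)^d$ centers. Hence $\|z_j\|\ge hj^{1/d}/4$.

An input near cell $j$ therefore satisfies
$$|\langle z_j,x_i\rangle-b|\le20\sqrt d\,j^{-1/d}\,\|z_j\|\|x_i\|.$$
The $z_j$ and $m_j$ are determined by the past, so $\mathbb E[q_j\mid\text{past}]\le q(20\sqrt d\,\phi j^{-1/d}+\gamma)$. Finally, $\sum_jm_j^{1-1/d}\le m$, and Hölder's inequality gives
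$$\sum_jj^{-1/d}m_j^{1-1/d}\le\Big(\sum_{j\le m}\frac1j\Big)^{1/d}m^{1-1/d}.\qquad∎$$

## 5 Training as Parallel Computation

The lower bounds rest on two constructions, proved in Appendices B and C. Both split the variables of a formula into blocks, following Williams [Wil05].

The first uses only the six inputs
$$X_6=\{\pm e_1,\ \pm e_2,\ \pm(e_1+e_2)\}.$$
A *script* is a sequence of pairs $(x,c)$ with $x\in X_6$, executed as in (1) with $q=1$ and $b=0$.

**Lemma 5.1** (Search in the plane). Let $\Phi$ be a CNF with $N$ variables and $M\ge1$ clauses, and let $m=2^{N_1}$ with $N_1\le N$. There are $m$ initial weights in the plane, all with $a_r=1$, and a script of length $O(M2^{N-N_1})$ with designated steps, such that $\Phi$ is satisfiable if and only if the prediction at some designated step is nonzero. The run is $O(M+N)$-bit, and each weight and step can be computed in time $\mathrm{poly}(M,N)$.

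The second construction concerns full-batch GD on the square loss, with $\alpha=1/m$ and step size $\eta m$:
$$w_r(t+1)=w_r(t)+\eta\,a_r\sum_{i=1}^n\big(y_i-f(W(t),x_i)\big)\,x_i\,\mathbf 1[\langle w_r(t),x_i\rangle>b]. \tag{2}$$
The initialization is that of [SYZ21]: independent $w_r(0)\sim\mathcal N(0,I_d)$ and uniform signs $a_r$. Multiplying $f$ and the labels by $\sqrt m$ turns (2) into their iteration with step size $\eta$.

**Lemma 5.2** (Search by gradient descent). Fix $k$ and a rational $b>0$. Let $\Phi$ be a $k$-CNF with at most one satisfying assignment. Write its number of variables as $N=N_1+N_2+N_3$ with $N_3\ge N_1=\Omega(N)$, and let $m=N^22^{N_1}$.

In time $2^{N_2}\mathrm{poly}(N)$ one can construct $n=2^{N_2}+\mathrm{poly}(N)$ labeled points in the unit ball of $\mathbb R^d$, a step size $\eta$, and a time $T=2^{N_3}\mathrm{poly}(N)$. The quantities $d$, $1/\eta$ and $y_1=\max_i|y_i|>0$ are at most $\mathrm{poly}(N)$. With probability $1-o(1)$ over the initialization:

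* if $\Phi$ is unsatisfiable, then $f(W(T),x_1)=0$;
* if $\Phi$ is satisfiable, then $f(W(T),x_1)\ge y_1/2$;
* at all times, every neuron fires on at most $4d$ of the $n$ inputs.

## 6 Main Results

Our first result needs neither sparse activation nor a lazy trajectory.

**Theorem 6.1** (Main result I). Fix $d$. There is a deterministic algorithm for exact training that performs $T$ iterations of any $B$-bit run on $(\phi,\gamma)$-spread inputs in expected time
$$O_d\Big(\big(m+Tq\,(\phi\,m^{1-1/d}+\gamma m)\big)\,B\log^2m\Big),$$
including preprocessing. It uses $O_d(mB)$ words and can list all weights in $O_d(mB)$ time.

*Proof.* Sum Lemmas 4.2 and 4.3 over levels and iterations, and apply Lemma 4.1 with $S=T(2q+1)$. Each level has at most $m$ nodes, and one traversal recovers all weights. ∎

By Fact 3.3, a dataset of $n$ points drawn from a bounded density costs $\widetilde O(m^{1-1/d}+m/n)$ per sample.

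When the output layer is also trained, the update is $(w_r,a_r)\leftarrow(w_r+a_rg_r,\ a_r+\langle w_r,g_r\rangle)$. The next theorem is proved in Appendix A.

**Theorem 6.2** (Both layers). Let $b=0$, $w_r(0)\ne0$ and $|a_r(0)|\le\|w_r(0)\|$. Suppose that the inputs are $(\phi,\gamma)$-spread and that $|c_i|\,\|x_i\|\le\nu/q$ always holds, where $0<\nu\le1/2$. Given $\phi$ and $\nu$, one can perform $T$ iterations on both layers exactly, in real arithmetic, in expected time
$$O_d\Big(m\log m+Tq\big(\phi\,m^{1-1/(d+1)}+\gamma m\big)+T\phi\nu\,m\log m\Big).$$

The last term is sublinear per iteration whenever $\phi\nu=m^{-\Omega(1)}$, as in the mean-field scaling of [SS20]. The total movement of the weights is unrestricted.

We now turn to the lower bounds.

**Theorem 6.3** (Main result II). Assume SETH, and fix $d\ge2$, $\mu\in[0,1)$, $\epsilon>0$ and $C\ge1$. Consider exact training with $b=0$ and $q=1$, where inputs are sampled uniformly from a dataset of $n=6+\lfloor m^\mu\rfloor$ points. No algorithm that succeeds with probability $9/10$ performs $T$ iterations in expected time
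$$\big(m^C+T\,m^{1-\mu-\epsilon}\big)B^C.$$
This holds even if the inputs are promised to be $(O_d(1),O_d(\log n/n))$-spread.

For $0\le\mu\le1/d$ this matches Theorem 6.1. In particular, $\mu=1/d$ shows that its exponent is optimal, and $\mu=0$ shows that some assumption on the inputs is necessary.

*Proof.* Given a $k$-CNF, apply Lemma 5.1 in the first two coordinates, with $N_1=\lfloor N/(C+1)\rfloor$. Let $S$ be the length of the script.

The dataset consists of $X_6$ and $n-6$ uniform points of $\{-n,\dots,n\}^d$. After scaling into the unit ball, this grid gives mass $O_d(\epsilon'+1/n)$ to any slab of width $2\epsilon'$. Scaling does not affect spread when $b=0$, and the six extra points add at most $6/n$ to $\gamma$. By Fact 3.3, the promise holds with probability $1-o(1)$ if $\mu>0$. It is trivial if $\mu=0$.

Whenever the sampled input is the one the script needs next, execute that step. Otherwise supply $c=0$. By Markov's inequality, the script finishes within $T=10nS$ iterations with probability at least $9/10$.

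Including the time to generate the instance, we decide the formula in expected time
$$\big(m^C+2^Nm^{-\epsilon}+2^Nm^{\mu-1}\big)\mathrm{poly}(N)\le2^{(1-\delta)N}\mathrm{poly}(N),\qquad\delta=\frac{\min\{\epsilon,1-\mu\}}{C+1}.$$
Stopping at ten times this bound keeps the total error below $1/3$. Since $\delta$ does not depend on $k$, this contradicts SETH. ∎

**Theorem 6.4** (Main result III). Assume SETH, and fix a rational $b>0$ and constants $\mu>0$, $\tau\ge1$, $\epsilon>0$. For GD as in (2) from Gaussian initialization, no algorithm running in time $(mnT)^{1-\epsilon}\mathrm{poly}(d)$ distinguishes, with probability $9/10$, between
$$f(W(T),x_1)=0\qquad\text{and}\qquad f(W(T),x_1)\ge\tfrac12\max_i|y_i|.$$
This holds even when $n=m^{\mu+o(1)}$, $T=m^{\tau+o(1)}$, all $\|x_i\|\le1$, and $d$, $1/\eta$, $\max_i|y_i|$ are polylogarithmic in $m$.

Consequently, no preprocessing in time $\mathrm{poly}(m,n,d)$ achieves amortized cost $(mn)^{1-\epsilon}\mathrm{poly}(d)$ per iteration.

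*Proof.* Apply Lemma 5.2 with $N_1=\lfloor N/(1+\mu+\tau)\rfloor$, $N_2=\lfloor\mu N_1\rfloor$ and $N_3=N-N_1-N_2$. Then $mnT=2^N\mathrm{poly}(N)$. The instance and initialization are generated in time $(m+n)\mathrm{poly}(N)$. The algorithm would therefore decide $k$-CNFs with at most one solution in time $2^{(1-\delta)N}$, with $\delta>0$ independent of $k$. This contradicts Section 3.3.

For the last claim, assume $\epsilon<1$ and choose $\tau$ so large that $T$ exceeds the preprocessing time. The total time is then $(mn)^{1-\epsilon}T\,\mathrm{poly}(d)\le(mnT)^{1-\epsilon'}$ for some $\epsilon'>0$. ∎

## 7 Discussion and Limitations

In low dimension, spread inputs allow sublinear training even when activation is dense. In high dimension, sparse activation alone gives no polynomial saving: each neuron in Theorem 6.4 fires on only polylogarithmically many inputs. This is consistent with [SYZ21] and [ALS+23], since the hard instances lie outside the lazy regime.

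Our algorithms reproduce the iterates of GD or SGD. They inherit any convergence guarantee for those iterates and add none of their own. Their constants are exponential in $d$.

Three cases remain open. First, Theorem 6.3 uses worst-case initial weights and scalars $c_i$ on finite datasets. It does not settle the optimal exponent for fresh samples from a bounded density. Second, we have no sublinear bound for training both layers with a constant step size. Third, Theorem 6.4 uses a positive shift and designed inputs of unequal norms, so it does not cover random high-dimensional data.

---

**Roadmap.** Appendix A proves Theorem 6.2. Appendix B proves Lemma 5.1, and Appendix C proves Lemma 5.2.

## A Training Both Layers

Write $\theta_r=(w_r,a_r)$. The update multiplies $\theta_r$ by $I+M(g_r)$, where $M(g)(w,a)=(ag,\langle w,g\rangle)$. The matrix $M(g)$ is linear in $g$ and has norm $\|g\|$. Since $\|g_r\|\le\nu$, all update matrices have singular values in $[1-\nu,1+\nu]$.

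**Balance.** As in [DHL18], first-order terms cancel. If $(w',a')$ is the updated neuron, then
$$a'^2-\|w'\|^2=a^2-\|w\|^2+\langle w,g\rangle^2-a^2\|g\|^2\le(1-\|g\|^2)(a^2-\|w\|^2).$$
Hence $|a_r|\le\|w_r\|$ at all times, and $0<\|\theta_r\|\le\sqrt2\,\|w_r\|$.

**The algorithm.** Work in phases of $\lceil1/(\phi\nu)\rceil$ iterations, and let $h=m^{-1/(d+1)}$. At the start of a phase, write out all neurons. Group them by the cell of side $h$ that contains $\hat\theta_r=\theta_r/\|\theta_r\|$. This takes $O_d(m\log m)$ time. The unit sphere in $\mathbb R^{d+1}$ meets $O_d(h^{-d})$ cells.

Each group stores:

* the current value $\theta=(w,a)$ of one member;
* a radius $\rho\ge\max_r\|\hat\theta_r-\hat\theta\|$, initially $\sqrt{d+1}\,h$;
* the matrix $\sum_r\theta_r\theta_r^\top$;
* a matrix that is still to be applied to all members.

An input $x$ *crosses* the group if $|\langle w,x\rangle|\le\rho\|\theta\|\|x\|$. If it does not, all members fire on $x$ or none does. The group's contribution to the prediction is then read from the stored second moments in $O_d(1)$ time.

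Let $\kappa$ inputs of the batch cross the group. If $\kappa=0$, all members receive the same matrix, and we update the group in $O_d(1)$ time. Otherwise we apply the deferred matrix, treat the crossing inputs member by member, and recompute the moments. This costs $O_d(\kappa)$ per member.

**The radius.** For nonzero vectors $u,v$, the identity
$$\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\|\hat u-\hat v\|^2$$
gives $\|\hat u-\hat v\|\le\|u-v\|/\sqrt{\|u\|\|v\|}$.

The common update matrix, formed from the non-crossing inputs, therefore stretches distances between directions by at most $(1+\nu)/(1-\nu)\le1+4\nu$. Each member's true matrix differs from it by at most $\kappa\nu/q$ in norm, which changes the resulting direction by at most $2\kappa\nu/q$. So we may set
$$\rho\leftarrow(1+4\nu)\rho+4\nu\kappa/q.$$

**The cost.** Let $Y=2\phi\rho+\gamma$. Balance and spread give $\mathbb E[\kappa\mid\text{past}]\le qY$. The next value $Y'$ thus satisfies
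$$\mathbb E[Y'\mid\text{past}]\le Y+4\nu Y+8\phi\nu Y\le(1+12\phi\nu)Y.$$
Within a phase, $\mathbb EY$ grows by a factor of at most $e^{12}$, so $\mathbb EY=O_d(\phi h+\gamma)$. An iteration therefore has expected cost $O_d(qh^{-d}+qm(\phi h+\gamma))$. There are at most $1+T\phi\nu$ phases, which proves Theorem 6.2. ∎

## B Search in the Plane

We use the digits of two coordinates as memory, in the spirit of [Moo90]. All weights have the form $(X,Y)+(\frac14,\frac14)$ with $X,Y\in\mathbb Z$, and all scalars $c$ are integers. Multiplying weights and scalars by $4$ makes the run integral. No weight is ever orthogonal to an input in $X_6$.

**Claim B.1** (Global shifts). All weights can be translated by a given integer vector in $O(1)$ steps.

*Proof.* Let $c\ge0$. The step $(x,c)$ adds $cx$ to the weights with $\langle w,x\rangle>0$, and they stay on that side. The step $(-x,-c)$ then adds $cx$ to all other weights. Do this once for each axis. ∎

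**Claim B.2** (Conditional shifts). Let $t\in\mathbb Z$ and $v\in\mathbb Z^2$. In $O(1)$ steps one can add $v$ to exactly the weights with $X\ge t$, and likewise for $Y\ge t$. If $t$ and all coordinates of $v$ and of the weights are at most an integer $U$ in absolute value, all numbers involved are $O(U)$.

*Proof.* Let $R=2U$, and call a neuron *selected* if $X\ge t$.

1. Shift all weights by $(-t,0)$. The first coordinate is now in $(0,R]$ for selected neurons and in $[-R,0)$ for the others.
2. Execute $(e_1,6R)$ and shift all weights by $(-3R,0)$. The two ranges become $(3R,4R]$ and $[-4R,-3R)$.
3. Execute $(e_1+e_2,\ v_2)$. Second coordinates are at most $R$ in absolute value, so exactly the selected neurons fire. Their first coordinates remain positive.
4. Execute $(e_1,\ v_1-v_2-6R)$, on which again exactly the selected neurons fire. Shift all weights by $(3R+t,0)$.

The net movement is $v$ for selected neurons and zero for the others. The case of $Y$ is symmetric. ∎

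*Proof of Lemma 5.1.* Number the clauses $0,\dots,M-1$ and let $Q=M+1$. For each assignment to the first $N_1$ variables, let $z\in\{0,1\}^M$ indicate the clauses it does not satisfy. Put $Z=\sum_j2^jz_j$ and create a neuron with $(X,Y)=(QZ,0)$.

For each assignment to the remaining variables, define $z'\in\{0,1\}^M$ in the same way. The combined assignment satisfies $\Phi$ exactly when $\langle z,z'\rangle=0$. The script performs three stages for each $z'$.

*Compute.* For $j=M-1,\dots,0$, add $(z'_j-Q2^j,\ 2^j)$ to the neurons with $X\ge Q2^j$. By induction, just before index $j$ is processed,
$$X=Q\sum_{i\le j}2^iz_i+\sum_{i>j}z_iz'_i.$$
The last sum is less than $Q$, so the selected neurons are exactly those with $z_j=1$. At the end, $(X,Y)=(\langle z,z'\rangle,Z)$.

*Read.* Shift all weights by $(-1,0)$, execute the designated step $(-e_1,0)$, and shift back. The prediction is $\frac34\alpha$ times the number of neurons with $\langle z,z'\rangle=0$.

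*Restore.* For $j=M-1,\dots,0$, add $(Q2^j-z'_j,\ -2^j)$ to the neurons with $Y\ge2^j$. Again these are the neurons with $z_j=1$, so every neuron returns to $(QZ,0)$.

The three stages take $O(M)$ steps, and all numbers are $O(M2^M)$. ∎

## C Search by Gradient Descent

### C.1 Token Nets

We use a simple form of Petri net as a programming language.

**Definition C.1** (Token net). A net has a set $[d]$ of *places*. Some places are *seeds*, one other place $*$ is the *goal*, and the rest are *ordinary*. A *transition* $A\to A'$ consists of disjoint sets of places such that $A\neq\emptyset$, $*\notin A$, and $A'$ contains no seed.

At each time some places are *marked*. A transition is *enabled* if all of $A$ and none of $A'$ is marked. In one step, every enabled transition unmarks its $A$ and marks its $A'$. A *run* starts at time $1$ with only a subset of the seeds marked.

The net is *well behaved* if:

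* in every run, simultaneously enabled transitions involve disjoint sets of places;
* there is a time $t_*$ such that every run that marks the goal first does so at time $t_*$.

### C.2 Gradient Descent Runs a Token Net

Fix $b>0$, let $m$ be large, and set
$$R=\lceil\log m\rceil\ge\max\{b,2\},\qquad K=20Rd,\qquad\eta=\frac1{100dK}.$$
A marked place will correspond to a coordinate near $K$.

The *rule* $(u,h,F)$, where $h\ge b\|u\|$, is the data point
$$x=\frac bh\,u,\qquad y=\frac{Fh}{\eta b}.$$
It has $\|x\|\le1$. A neuron fires on it exactly when $\langle w_r,u\rangle>h$. By (2), the neuron then moves by
$$a_r\Big(F-\eta\,\frac bh\,f(W,x)\Big)u. \tag{3}$$

Let $K_j=K$ for ordinary places and $K_j=K-3R$ for seeds. The dataset contains the following rules.

| For each | Rules |
|---|---|
| transition $A\to A'$ | $\big(\mathbf 1_A-\mathbf 1_{A'},\ (\lvert A\rvert-\frac12)K,\ -K\big)$ |
| ordinary place $j$ | $(e_j,K/2,1)$ and $(e_j,K_j,-2)$ |
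| seed $j$ | $(e_j,b,K_j)$, $(e_j,K/2,1-K_j)$ and $(e_j,K_j,-2)$ |

It also contains the point $x_1=(2b/K)e_*$. Its label $y_1$ is the maximum of $2b$ and the absolute values of all other labels.

**Lemma C.2** (Simulation). Suppose the net is well behaved and all initial coordinates lie in $[-R,R]$. To each neuron with $a_r=1$, assign the run that starts from the seeds $j$ with $w_{r,j}(0)>b$. Let $G$ be the set of these neurons whose run marks the goal.

* If $G=\emptyset$, then $f(W(t),x_1)=0$ for all $t$.
* Otherwise $f(W(t),x_1)\ge y_1/2$ for all $t\ge t_*+mK^2/(\eta b^2)$.

Moreover, each neuron always fires on at most $4d$ inputs.

*Proof.* We show by induction that three statements hold at every time $t\ge1$.

**(a)** If $a_r=-1$, seed coordinates lie in $[-2K,b]$ and all other coordinates lie in $[-R,R]$.

**(b)** If $a_r=1$, the coordinates reflect the marking of the neuron's run at time $t$:

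| Place $j$ | Marked | Unmarked |
|---|---|---|
| ordinary | $\lvert w_{r,j}-K_j\rvert\le R+0.1$ | $\lvert w_{r,j}\rvert\le R$ |
| seed | $\lvert w_{r,j}-K_j\rvert\le R+0.1$ | $-4R\le w_{r,j}\le b$ |
| goal | $w_{r,*}\ge K-5R$ | $\lvert w_{r,*}\rvert\le R$ |

**(c)** $0\le f(W(t),x_1)\le y_1$.

*The residual error is small.* At time $0$, and whenever (a) and (b) hold, all non-goal coordinates are at most $2K$ in absolute value, and $w_{r,*}\ge-R$. Every rule has $u\in\{0,\pm1\}^d$, $u_*\le0$ and $h\ge b$. Hence $\langle w_r,u\rangle\le2dK$ and $|f(W,x)|\le2dK$. The coefficient in parentheses in (3) is therefore within $0.02$ of $F$.

*The first step.* At time $0$ we have $\langle w_r,u\rangle\le Rd<K/2$, so neurons fire only on the rules $(e_j,b,K_j)$. Each seed coordinate above $b$ moves by $a_r(K_j\pm0.02)$. This gives (a), (b) and (c) at time $1$.

*Negative neurons stop.* Under (a), a neuron fires on neither $x_1$ nor any rule of a place. For a transition, its coordinates in $A$ are at most $R$. Its coordinates in $A'$ are at least $-R$, because $A'$ contains no seed. So $\langle w_r,u\rangle\le Rd<K/2$, and the neuron does not move.

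*Positive neurons fire on the right transitions.* If the coordinates were exactly $K$ at marked places and $0$ elsewhere, $\langle w_r,u\rangle$ would equal $|A|K$ for an enabled transition and be at most $(|A|-1)K$ otherwise. Under (b), each coordinate is within $5R$ of this ideal value, for a total error of at most $5Rd=K/4$. The one exception is that a marked goal may be larger, which only lowers the value for transitions that are already disabled. So the neuron fires on exactly the enabled transitions.

Each coordinate is thus affected by at most one transition and three other inputs. This gives the bound $4d$. It also bounds the total residual error in a non-goal coordinate by $0.08$.

*Errors are corrected.* Suppose $j\ne*$ is marked. Then $w_{r,j}>K/2$, and the rules of place $j$ contribute $+1$ if $w_{r,j}\le K_j$ and $-1$ otherwise. Including the residual error, the distance to $K_j$ becomes at most
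$$\max\{R-0.9,\,1\}+0.08\le R.$$
If a transition unmarks $j$, it also subtracts $K$. The coordinate then lands in $[-R,R]$ for an ordinary place and in $[-4R,-2R]$ for a seed.

Suppose instead that $j$ is unmarked, where now $j$ may be the goal. Its coordinate is unchanged unless a transition marks it, in which case it grows by $K\pm0.02$. In each case (b) is preserved.

*The goal is amplified.* A neuron fires on $x_1$ exactly when $w_{r,*}>K/2$. So $f(W(t),x_1)=0$ until a goal is marked, and forever if $G=\emptyset$.

Otherwise, at time $t_*$ exactly the neurons in $G$ begin to fire on $x_1$. They have $w_{r,*}\le K+R+1\le3K/2$, so $0\le f(W(t_*),x_1)\le2b\le y_1$. From then on, only $x_1$ changes goal coordinates. By (c), these coordinates do not decrease. By (2), each step multiplies $y_1-f(W,x_1)$ by
$$1-\frac{4\eta b^2|G|}{mK^2}\in[0,1).$$
This completes the induction. After $mK^2/(\eta b^2)$ further steps, the residual is at most $e^{-4}y_1$. ∎

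### C.3 Programming the Net

Store a Boolean register $z$ in two places $z^0,z^1$, exactly one of which is marked. A single marked *control place* serves as the program counter.

The transition $\{\lambda\}\to\{\lambda'\}$ between control places waits for one step. The pair
$$\{\lambda,z^0\}\to\{\lambda_0,z^1\},\qquad\{\lambda,z^1\}\to\{\lambda_1,z^0\}$$
flips $z$ and branches on its old value. Two flips read a register without changing it. A flip followed by a flip or a wait writes a chosen value. So any Boolean gate of fan-in two can be executed in exactly six steps with $O(1)$ control places. A sequence of gates, with or without a jump back, has timing independent of the data.

Split an assignment of $\Phi$ as $(\xi,\beta,\zeta)$, with blocks of lengths $N_1,N_2,N_3$. The net has a start seed $s_0$ and $NN_1$ input seeds. It runs the following program.

1. **Start.** One transition unmarks $s_0$ and marks the first control place and all places $z^0$.
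2. **Load.** The control waits one step. Each input seed $s$ has its own register $z_s$ and a transition $\{s,z_s^0\}\to\{z_s^1\}$. During the wait, these transitions copy the seeds into the registers.
3. **Choose $\xi$.** Compute each bit of $\xi$ as the XOR of its own $N$ input bits. The counter $\zeta$ starts at zero.
4. **Evaluate.** For every clause $j$, set a register $\chi_j$ to $1$ if $(\xi,\zeta)$ satisfies the clause, and to $0$ otherwise.
5. **Test all $\beta$ at once.** Using one extra place $\mathsf{ask}$, the control performs
$$\{\lambda\}\to\{\lambda',\mathsf{ask}\},\qquad\{\lambda'\}\to\{\lambda''\},\qquad\{\lambda'',\mathsf{ask}\}\to\{\lambda'''\}.$$
For each $\beta\in\{0,1\}^{N_2}$ there is also the transition
$$\{\mathsf{ask}\}\cup\{\chi_j^1:\ \beta\text{ does not satisfy clause }j\}\ \to\ \{*\}.$$
6. **Repeat.** Increment $\zeta$ modulo $2^{N_3}$ and return to Step 4.

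The net has $d=\mathrm{poly}(N)$ places and $2^{N_2}+\mathrm{poly}(N)$ transitions.

**Claim C.3.** If $\Phi$ has at most one satisfying assignment, the net is well behaved, with $t_*\le2^{N_3}\mathrm{poly}(N)$. A run marks the goal exactly when it starts with $s_0$ marked and its $\xi$ extends to a satisfying assignment.

*Proof.* Without $s_0$, nothing is enabled. With $s_0$, the loading transitions and the wait involve disjoint places, and afterwards no seed is marked. At most one control transition is enabled at any time.

When $\mathsf{ask}$ becomes marked, the transition for $\beta$ is enabled exactly if $(\xi,\beta,\zeta)$ satisfies $\Phi$. At most one $\beta$ qualifies, and its transition is disjoint from $\{\lambda'\}\to\{\lambda''\}$. If it occurs, $\mathsf{ask}$ is unmarked and the run halts at $\lambda''$. If no $\beta$ qualifies, none does in the next step either, and the program continues.

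The timing does not depend on the seeds. So all successful runs mark the goal at the same step, in the first pass where $\zeta$ equals the third block of the unique solution. ∎

### C.4 Putting It Together

*Proof of Lemma 5.2.* Apply the construction of Section C.2 to this net. Let $T$ be the bound on $t_*$ from Claim C.3 plus $\lceil mK^2/(\eta b^2)\rceil$. Since $\log m=\Theta(N)$ and $N_3\ge N_1$, all parameters have the stated sizes. The initial coordinates lie in $[-R,R]$ except with probability at most $2md\,e^{-R^2/2}=o(1)$.

If $\Phi$ is unsatisfiable, then $G=\emptyset$ by Claim C.3.

Suppose $\Phi$ has a solution with first block $\xi^*$. The seeds of a neuron are marked independently with the constant probability $p=\Pr[\mathcal N(0,1)>b]\in(0,\frac12)$. The bits of $\xi$ are independent, and each takes either value with probability at least $\frac12(1-(1-2p)^N)$. For large $N$ this gives $\Pr[\xi=\xi^*]\ge2^{-N_1-1}$.

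A neuron belongs to $G$ if it has $a_r=1$, a marked start seed, and $\xi=\xi^*$. This happens independently for each neuron, with probability at least $p\,2^{-N_1-2}$. Hence
$$\Pr[G=\emptyset]\le\exp(-pN^2/4)=o(1).$$
Lemma C.2 now gives all three conclusions.

The proof uses only that the initial coordinates are i.i.d., are bounded by $R$ with high probability, and exceed $b$ with probability bounded away from $0$ and at most $\frac12$. It therefore also applies to Gaussians sampled to $\mathrm{poly}(N)$ bits, as the reduction in Theorem 6.4 requires. ∎
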